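# Cross-validation in a random basis for robust regression: exact inference and optimal tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with mean-shift outliers, the coefficients can be eliminated by writing the data in an orthonormal basis of the residual space. Cross-validation on the resulting rows has been reported to fail. The estimator does not depend on the basis, but cross-validation does, and we ask what it measures when the basis is random. For Gaussian designs with unknown covariance, the answer is exact. The validation error plays the role of the residual variance of normal theory, and studentizing by it gives exact $t$ and $F$ laws. This holds for every equivariant estimator and for arbitrary errors independent of the design. Holding out $m\gg\log L$ directions selects the best of $L$ estimators with leading constant one and no remainder term, and the laws stay exact after selection. For SLOPE and other norm penalties, holding out costs nothing asymptotically. A smoothed version attains the risk of an oracle that knows the outlier distribution, from fixed to proportional dimension.

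## 1. Introduction

Every robust regression method involves choices: a loss, a threshold, a trimming level or a sequence of weights. The best choice depends on the number and size of the outliers, which are unknown [21]. Once it is made, one still needs error bars. These usually come from asymptotic formulas derived for one family of estimators at a time, and the bootstrap is unreliable when the dimension is comparable to the sample size [13].

One convenient approach gives each observation its own intercept and penalizes the vector of intercepts. She and Owen [25] studied it with thresholding penalties. Virouleau, Guilloux, Gaïffas and Bogdan [27] used the sorted-$\ell_1$ norm, or SLOPE [7], and proved error bounds and false discovery guarantees. Sharper rates were obtained later, see [24] and the references there.

The experiments of [27] include a baseline, LassoCV, that tunes the penalty by cross-validation after eliminating the regression coefficients. It is very unstable, and the authors describe cross-validation as "doomed to fail" in this model. We show that it works once an arbitrary choice in its definition is made at random, and that it then solves both the tuning problem and the inference problem.

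## 2. Contributions of the paper

We consider the model
$$y=X\beta^\star+z,\qquad z=\mu^\star+\varepsilon,\tag{2.1}$$
where $X\in\mathbb R^{n\times p}$ has rank $p<n$, the nonzero entries of $\mu^\star$ mark the outliers, and $\varepsilon$ is the noise. Let $V$ be the column space of $X$ and $X^+=(X^\top X)^{-1}X^\top$. We write $\Pi_T$ for the orthogonal projection on a subspace $T$, $T\ominus T'$ for the orthogonal complement of $T'$ in $T$, and $\|\cdot\|$ for the Euclidean norm.

Let the columns of $P$ be an orthonormal basis of $V^\perp$. Minimizing $\|y-X\beta-\mu\|^2+2J(\mu)$ for a penalty $J$ amounts to
$$\hat\mu\in\operatorname*{argmin}_\mu\ \|P^\top y-P^\top\mu\|^2+2J(\mu),\qquad \hat\beta=X^+(y-\hat\mu).\tag{2.2}$$
LassoCV cross-validates the $n-p$ rows of (2.2), with $P$ taken from a QR decomposition.

The case $p=0$, $P=I_n$ shows what goes wrong. The intercept of a held-out row is then estimated by zero at every penalty level, so the validation error is constant. The usual Householder basis differs from the canonical one only by a matrix of rank at most $p$.

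However, (2.2) is the same for every $P$. *What does cross-validation measure if $P$ is drawn uniformly at random?*

### 2.1. Related works

The closest tuning result is that of Bellec and Koriyama [3], see also [4]. They estimate the risk of M-estimators with convex, differentiable, Lipschitz losses, and select among them. Their guarantees are asymptotic, for i.i.d. errors and $p/n$ tending to a limit in $(0,1)$. In that regime the optimal convex loss for a known error law was found in [2]. For fixed $p$, adaptation to the error law is classical [6], and the best convex loss is learned in [14]. Finite-sample adaptive regression is studied in [9]. General oracle inequalities for holding out $m$ observations [26] have a remainder of order $(\log L)/m$, which is not negligible against a risk of order $p/n$ when $p$ is bounded.

Exact tests are available through conditional randomization [8] and permutations [20, 23]. They give confidence sets by inversion, rather than a standard error for a given robust estimator.

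Two ingredients of our approach are known. The error of an M-estimator under Gaussian design is spherically symmetric [12, Lemma 1]. Artificial covariates have been used to calibrate variable selection [11, 29]. Rotating the data before cross-validating goes back to generalized cross-validation for linear smoothers [18]. To our knowledge, the exact laws and oracle inequalities below are new for nonlinear estimators.

### 2.2. Main contributions

Section 3 shows that in a random basis the validation error is an exact studentizer for $\hat\beta$. It then gives an oracle inequality and a lower bound. As usual for hold-out methods, the oracle is trained on the reduced data. Section 4 shows that this costs nothing to first order in the mean-shift model, and also treats the estimation of $\mu^\star$. Section 5 gives an analogue for fixed designs. Proofs are in the appendices.

**Table 1.** Guarantees for choosing among robust regression estimators.

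| Estimators | Dimension | Errors | Guarantee | Reference |
|---|---|---|---|---|
| convex losses | $p$ fixed | i.i.d. | asymptotic | [14] |
| convex Lipschitz losses | $p\asymp n$ | i.i.d., smooth component | asymptotic | [3] |
| all equivariant | $p+2m\le n$ | arbitrary, independent of $X$ | finite-sample | Theorems 3.2, 3.3 |

## 3. Exact inference and oracle inequalities for $\beta^\star$

The following assumption is in force in Sections 3 and 4.

**Assumption 3.1.** The matrix $X$ is independent of $z$, and $OX$ has the same law as $X$ for every orthogonal $n\times n$ matrix $O$.

This covers i.i.d. $\mathcal N(0,\Sigma)$ rows with unknown $\Sigma\succ0$, with or without normalization of the columns, as in the simulations of [27]. The law of $z$ is unrestricted.

A *procedure* is a measurable map $\mathsf M$ that takes a subspace $T\subset\mathbb R^n$ and a vector $t\in T$, and returns a vector of $\mathbb R^n$. The main example is
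$$\mathsf M(T,t)\in\operatorname*{argmin}_\mu\ \|t-\Pi_T\mu\|^2+2J(\mu).\tag{3.1}$$

To hold out $m\le n-p$ directions, draw an $n\times m$ matrix $Z$ uniformly among those with orthonormal columns in $V^\perp$. In practice, one regresses $m$ standard Gaussian vectors on $X$ and applies Gram–Schmidt to the residuals. With the training space $T=V^\perp\ominus\operatorname{col}(Z)$, set
$$\hat\mu=\mathsf M(T,\Pi_Ty),\quad \hat\beta=X^+(y-\hat\mu),\quad \hat\gamma=Z^\top(y-\hat\mu),\quad \hat s^2=\|\hat\gamma\|^2/m.\tag{3.2}$$
Thus $\hat s^2$ is the validation error on one fold of a random basis. The risk is
$$R_m(\mathsf M)=\mathbb E\|X(\hat\beta-\beta^\star)\|^2/p,$$
and $R_0(\mathsf M)$ is the risk of the fit on the full data.

Every estimator $b$ with $b(X,y+Xa)=b(X,y)+a$ and $b(XA,y)=A^{-1}b(X,y)$ defines a procedure: return its residuals in the regression of $t$ on a basis of $T^\perp$. Then $(\hat\beta,\hat\gamma)=b([X,Z],y)$, so holding out a direction is the same as adding it as a covariate. This includes least median of squares, least trimmed squares and MM-estimators, with any equivariant internal tuning.

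**Theorem 3.2.** *For every procedure and every $m\ge1$, conditionally on $(T,z,X^\top X)$, the vector*
$$\big((X^\top X)^{1/2}(\hat\beta-\beta^\star),\ \hat\gamma\big)\in\mathbb R^{p+m}$$
*is uniform on a sphere centered at the origin. In particular $\mathbb E\hat s^2=R_m(\mathsf M)$. If $z$ has a density, then for every $a\neq0$,*
$$\frac{a^\top(\hat\beta-\beta^\star)}{\hat s\,\sqrt{a^\top(X^\top X)^{-1}a}}\sim t_m,\qquad \frac{\|X(\hat\beta-\beta^\star)\|^2}{p\,\hat s^2}\sim F_{p,m}.\tag{3.3}$$
*For any $z$, the corresponding intervals and ellipsoids have at least their nominal coverage.*

The proof is given in Appendix B.1. One fit is enough, and neither $\Sigma$, the noise level nor the rate of convergence of the estimator needs to be known.

Consider now procedures $\mathsf M_1,\dots,\mathsf M_L$, with $L\ge2$. Hold out $2m$ directions $Z=[Z_1,Z_2]$, in two blocks of size $m$, and compute each $(\hat\mu_\ell,\hat\beta_\ell)$ by (3.2). Put
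$$\hat\ell=\operatorname*{argmin}_\ell\|Z_1^\top(y-\hat\mu_\ell)\|,\qquad \hat s^2=\|Z_2^\top(y-\hat\mu_{\hat\ell})\|^2/m,\tag{3.4}$$
with ties broken by the smallest index.

**Theorem 3.3.** *The statements of Theorem 3.2 on (3.3) and on coverage hold for $\hat\beta_{\hat\ell}$ and the $\hat s$ of (3.4). Moreover, for $m\ge8$,*
$$\mathbb E\hat s^2=\frac1p\,\mathbb E\|X(\hat\beta_{\hat\ell}-\beta^\star)\|^2\le\Gamma\,\min_\ell R_{2m}(\mathsf M_\ell),$$
*where $\Gamma\le8L^{4/m}$. If $m\ge16\log L$, then $\Gamma\le1+C\sqrt{(\log L)/m}$ for a numerical constant $C$.*

The proof is given in Appendix B.2. A grid of polynomial size is thus tuned optimally with $m=\lceil\log^2n\rceil$, whatever $p$ is.

The second block matters for estimation too. With a single block, if the spheres of Theorem 3.2 had the same radius for all $\ell$, the smallest validation error would point to the *largest* loss.

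The next result shows that for $p\le m$, no method can avoid a factor $L^{c/m}$.

**Proposition 3.4.** *Let $X$ and $\varepsilon$ have i.i.d. $\mathcal N(0,1)$ entries. Let $d=p+2m$, $n\ge2d+1$, and $L=K^{2d+1}$ for an integer $K\ge1$. There are $L$ procedures and a set $\mathcal U\subset\mathbb R^n$ such that every estimator $\tilde\beta$ satisfies*
$$\sup_{\beta^\star,\ \mu^\star\in\mathcal U}\frac1p\,\mathbb E\|X(\tilde\beta-\beta^\star)\|^2\ \ge\ \frac{L^{2/(2d+1)}}{60}\ \sup_{\mu^\star\in\mathcal U}\min_\ell R_{2m}(\mathsf M_\ell).$$

**Remark 3.5.** The vector $z$ may contain a term $X'\beta'$, where $X'$ has any number of columns and $(X',z)$ is independent of $X$. By conditioning, the procedures may use $X'$. This covers a common intercept. It also covers the two SLOPE penalties of [27] applied to $(\beta',\mu)$, with exact inference on the unpenalized $\beta^\star$.

## 4. The cost of holding out in the mean-shift model

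In this section $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $\mu^\star$, and $\delta\in(0,1)$ is fixed.

### 4.1. Norm penalties

For a deterministic $\mu^\star$ and a norm $J$, we use the standard complexity measure [15]
$$\mathcal D(J)=\mathbb E\operatorname{dist}^2\big(\varepsilon,\partial J(\mu^\star)\big).$$
Suppose that $\mu^\star$ has $s$ nonzero entries. For the SLOPE norm $J(\mu)=\sum_j\lambda_j|\mu|_{(j)}$ with $\lambda_j=\rho\,\Phi^{-1}(1-jq/2n)$, $\rho\ge1$ and $q\in(0,1)$, we check in Appendix C.3 that
$$\mathcal D(J)\le s+3\sum_{j\le s}\lambda_j^2+o(n).\tag{4.1}$$
The next theorem therefore allows a small fixed fraction of outliers of arbitrary size.

**Theorem 4.1.** *Let $n\to\infty$ with $L$ fixed, $1\le p\le(1-\delta)n$, $m\to\infty$ and $m=o(n)$. Apply (3.4) to the procedures (3.1) for norms satisfying $\mathcal D(J_\ell)\le10^{-4}\delta^2n$. Let $(\hat\beta^0_\ell,\hat\mu^0_\ell)$ be the fits on the full data, and put*
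$$\psi_\ell=y-X\hat\beta_\ell^0-\hat\mu_\ell^0,\qquad v_\ell=(n-p)\,\|\psi_\ell\|^2/\langle\varepsilon,\psi_\ell\rangle^2 .$$
*Then, in probability, for every $\ell$ and for $j=1,2$,*
$$\frac1p\|X(\hat\beta_\ell-\hat\beta^0_\ell)\|^2\to0,\qquad \frac1m\|Z_j^\top(y-\hat\mu_\ell)\|^2-v_\ell\to0 .$$
*For every sequence of vectors $a\ne0$, both*
$$\frac{a^\top(\hat\beta^0_\ell-\beta^\star)}{\sqrt{v_\ell\ a^\top(X^\top X)^{-1}a}}\qquad\text{and}\qquad\frac{a^\top(\hat\beta^0_{\hat\ell}-\beta^\star)}{\sqrt{\min_\ell v_\ell\ a^\top(X^\top X)^{-1}a}}$$
*converge in law to $\mathcal N(0,1)$.*

The proof is given in Appendix C. Selecting the penalty and refitting on all the data thus gives the smallest asymptotic variance in the family.

With a larger block, the same rule also tunes $\hat\mu$. The argument here is the usual one from compressed sensing [28].

**Proposition 4.2.** *Let $\eta,\alpha\in(0,1)$. Suppose that $\mu^\star$ and all the $\hat\mu_\ell$ have at most $k$ nonzero entries, and that $m\ge C_\eta k\log(en/k)$. With probability at least $1-\alpha-2e^{-c_\eta m}$,*
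$$(1-\eta)\|\hat\mu_{\hat\ell}-\mu^\star\|\le(1+\eta)\min_\ell\|\hat\mu_\ell-\mu^\star\|+\sqrt{8(n/m)\log(L/\alpha)}.$$

### 4.2. Arbitrary procedures

A general procedure may react violently to one extra covariate. Averaging over the split removes this difficulty. Given $(T,t)$ with $W=T^\perp$ of dimension $d>p$, draw a uniform $p$-dimensional subspace $V'\subset W$ and a standard Gaussian vector $\xi$ of $W\ominus V'$. Define
$$\overline{\mathsf M}(T,t)=\frac dp\ \mathbb E'\big[\Pi_{V'}\,\mathsf M(V'^\perp,t+\xi)\big],\tag{4.2}$$
where $\mathbb E'$ averages over $(V',\xi)$.

**Proposition 4.3.** *Suppose that $\mu^\star$ and the values of $\mathsf M$ have norm at most $B\sqrt n$, with $B\ge1$. Let $p\le(1-\delta)n$, $1\le m<n-p$ and $B^2m\le\sqrt n$. Let $\hat\mu^0$ be the fit of $\mathsf M$ on the full data, and $\Lambda=\|\Pi_V(\hat\mu^0-\mu^\star)\|^2/p$. Then*
$$R_m(\overline{\mathsf M})\le R_0(\mathsf M)+C_\delta\frac{B^2m}{\sqrt n}\,(\mathbb E\Lambda^2)^{1/2}+4nB^2e^{-m}.$$

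No stability is required of $\mathsf M$. As an application, let the shifts be i.i.d. with law $G$, which may have an atom at zero. If $G$ is known, the best regression-equivariant estimator is Pitman's, given by the procedure $\mathsf M_G(T,t)=\mathbb E_G[\mu^\star\mid\Pi_Tz=t]$. Its risk is $R^\star(G)=R_0(\mathsf M_G)\ge1$.

**Theorem 4.4.** *For all large $n$ and all $1\le p\le(1-\delta)n$, there is a family of procedures such that (3.4), with $m=\lceil n^{1/8}\rceil$, satisfies*
$$\frac1p\,\mathbb E\|X(\hat\beta_{\hat\ell}-\beta^\star)\|^2\le\big(1+C_\delta\,n^{-1/48}\log n\big)\,R^\star(G)$$
*for every law $G$ on $[-n^{1/12},n^{1/12}]$.*

Both results are proved in Appendix D, and the exponents are not optimized. The oracle has the same $n$ and $p$, and no formula for $R^\star(G)$ or continuity in $p/n$ is used. By Theorem 3.3, the confidence sets remain valid even if the model for $z$ is wrong. We do not claim that this estimator is efficiently computable.

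## 5. Fixed designs

Let $X$ be deterministic and $z$ exchangeable, as when the noise is i.i.d. and the outliers sit at random positions. Shuffled copies of the design then replace the random directions.

Draw independent uniform permutation matrices $S_1,\dots,S_{2K}$, and let $W$ be the column space of $[X,S_1X,\dots,S_{2K}X]$. We condition on this matrix having full column rank, an event assumed to have positive probability. Take procedures with $\mathsf M_\ell(ST,St)=S\,\mathsf M_\ell(T,t)$ for all permutation matrices $S$. With $\hat\mu_\ell=\mathsf M_\ell(W^\perp,\Pi_{W^\perp}y)$, write
$$\Pi_W(y-\hat\mu_\ell)=X\hat\beta_\ell+\sum_{k=1}^{2K}S_kX\hat\gamma_{\ell,k}.$$
Given a loss $\mathcal L:\mathbb R^p\to[0,1]$, let $\hat\ell$ be the first minimizer of $\sum_{k>K}\mathcal L(\hat\gamma_{\ell,k})$.

**Proposition 5.1.** *The vectors $\hat\beta_{\hat\ell}-\beta^\star,\hat\gamma_{\hat\ell,1},\dots,\hat\gamma_{\hat\ell,K}$ are exchangeable, and*
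$$\mathbb E\,\mathcal L(\hat\beta_{\hat\ell}-\beta^\star)\le\min_\ell\mathbb E\,\mathcal L(\hat\beta_\ell-\beta^\star)+\sqrt{2(\log L)/K}.$$

The proof is given in Appendix E. For any seminorm, the $j$-th smallest of its values at $\hat\gamma_{\hat\ell,1},\dots,\hat\gamma_{\hat\ell,K}$ is thus a confidence radius of level at least $j/(K+1)$. This is a counterpart, for nonlinear estimators, of the cyclic permutation test [23].

## 6. Conclusion

Cross-validation works in the mean-shift model when its folds are random directions of the residual space. The held-out residuals and the estimation error are then coordinates of one spherically symmetric vector, which gives exact inference and optimal selection together.

Our results require errors that do not depend on the design. We have not studied the false discovery rate of the tuned procedure, or the tuning of a penalty on $\beta^\star$ itself.

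## Appendix A. Technical inequalities

Besides Gaussian concentration, the Gaussian Poincaré inequality and Stein's lemma, we use four known results.

**Lemma A.1** (Gordon [19]). *Let $G$ be a $D\times n$ standard Gaussian matrix and $\mathcal K$ a closed subset of the unit sphere. Let $w=\mathbb E\sup_{h\in\mathcal K}\langle\xi,h\rangle$ with $\xi\sim\mathcal N(0,I_n)$. Each of the bounds $\inf_{h\in\mathcal K}\|Gh\|\ge\sqrt{D-1}-w-t$ and $\|G\|_{\rm op}\le\sqrt D+\sqrt n+t$ fails with probability at most $e^{-t^2/2}$.*

**Lemma A.2** (second-order Stein formula [5]). *If $\zeta\sim\mathcal N(0,\tau I_D)$ and $f:\mathbb R^D\to\mathbb R^D$ is 1-Lipschitz, then*
$$\mathbb E\big(\langle\zeta,f(\zeta)\rangle-\tau\operatorname{div}f(\zeta)\big)^2\le\tau\,\mathbb E\|f(\zeta)\|^2+\tau^2D.$$

**Lemma A.3** ([10, Lemma 2.2] and [1, Theorem 5.2]). *Let $Z$ be uniform among $N\times m$ matrices with orthonormal columns. For a unit vector $x$, $\mathbb P(\|Z^\top x\|^2>5m/N)\le e^{-m}$. If $m\ge C_\eta k\log(eN/k)$, then with probability at least $1-2e^{-c_\eta m}$, all $2k$-sparse $h$ satisfy*
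$$(1-\eta)\|h\|\le\sqrt{N/m}\,\|Z^\top h\|\le(1+\eta)\|h\|.$$

**Lemma A.4** (van Trees [17]). *In a regular one-parameter model with Fisher information at most $I$, and a Gaussian prior of variance $\tau$, every estimator has quadratic Bayes risk at least $(I+1/\tau)^{-1}$.*

## Appendix B. Proofs of Section 3

### B.1. Proof of Theorem 3.2

Put $d=p+m$, $Q=X(X^\top X)^{-1/2}$, $U=[Q,Z]$ and $W=T^\perp=\operatorname{col}(U)$.

For an orthogonal $O$, the map $(X,Z)\mapsto(OX,OZ)$ preserves the law of $(X,Z)$, fixes $X^\top X$ and sends $U$ to $OU$. Hence $U$ is uniform among $n\times d$ matrices with orthonormal columns, and independent of $(X^\top X,z)$. This uniform law is also invariant under right multiplication by orthogonal $d\times d$ matrices, which leaves $W$ unchanged. So, given $(T,z,X^\top X)$, the columns of $U$ form a uniform orthonormal basis of $W$.

Since $\Pi_Ty=\Pi_Tz$, the vector
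$$u=\Pi_W\big(z-\mathsf M(T,\Pi_Tz)\big)\tag{B.1}$$
is a function of $(T,z)$. Thus $U^\top u$ is conditionally uniform on the sphere of radius $\|u\|$. By (3.2),
$$Q^\top u=(X^\top X)^{1/2}(\hat\beta-\beta^\star),\qquad Z^\top u=\hat\gamma .$$
This proves the first claim, and gives
$$\mathbb E\hat s^2=R_m(\mathsf M)=\mathbb E\|u\|^2/d.\tag{B.2}$$

On $\{u\ne0\}$, the ratios in (3.3) depend only on $X^\top X$ and on the direction of $U^\top u$. They therefore have the same laws as when $U^\top u$ is standard Gaussian. On $\{u=0\}$ we have $\hat\beta=\beta^\star$, so the confidence sets cover. If $z$ has a density, then $\Pi_Wz$ has a density on $W$ given $(T,\Pi_Tz)$, and $u\neq0$ almost surely. ∎

### B.2. Proof of Theorem 3.3

Now $d=p+2m$. Condition on $(T,z,X^\top X)$, which fixes the vectors $u_1,\dots,u_L$ of (B.1). The index $\hat\ell$ minimizes $\|Z_1^\top u_\ell\|$, so it is a function of $Z_1$. Given $Z_1$, the columns of $[Q,Z_2]$ form a uniform orthonormal basis of $W\ominus\operatorname{col}(Z_1)$. Hence $[Q,Z_2]^\top u_{\hat\ell}$ is uniform on a sphere. Its radius is almost surely positive unless $u_{\hat\ell}=0$, and the first claim follows as in B.1.

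Put
$$a_\ell=\frac{\|Z_1^\top u_\ell\|^2}{m},\qquad b_\ell=\frac{\|[Q,Z_2]^\top u_\ell\|^2}{p+m}.$$
Given $Z_1$, both $\hat s^2$ and $\|X(\hat\beta_{\hat\ell}-\beta^\star)\|^2/p$ have mean $b_{\hat\ell}$.

If $u_\ell\ne0$, then $F_\ell=b_\ell/a_\ell$ has law $F_{p+m,m}$. Otherwise set $F_\ell=0$. For an integer $k$ with $2\le k<m/2$,
$$\mathbb EF_\ell^k\le\prod_{j=0}^{k-1}\Big(1+\frac{2j}{p+m}\Big)\prod_{j=1}^{k}\frac m{m-2j}\le\Big(\frac{m+2k}{m-2k}\Big)^k .$$
The second moment of a beta law gives $\mathbb Ea_\ell^2\le(1+2/m)\|u_\ell\|^4/d^2$.

For any $\ell$, we have $b_{\hat\ell}=F_{\hat\ell}\,a_{\hat\ell}\le a_\ell\max_jF_j$. By the Cauchy–Schwarz inequality and since $k\ge2$,
$$\mathbb Eb_{\hat\ell}\le(\mathbb Ea_\ell^2)^{1/2}\Big(\sum_j\mathbb EF_j^k\Big)^{1/k}\le\sqrt{1+\frac2m}\ \frac{m+2k}{m-2k}\ L^{1/k}\ \frac{\|u_\ell\|^2}{d}.$$
We remove the conditioning and use (B.2).

The choice $k=\lceil m/4\rceil\le3m/8$ gives $\Gamma\le8L^{4/m}$. If $x=\sqrt{(\log L)/m}\le1/4$, take $k=\lceil mx/2\rceil$, which lies in $[2,m/4]$. Then
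$$\Gamma\le\sqrt{1+2/m}\,(1+4x+8/m)\,e^{2x}\le1+Cx.\qquad∎$$

### B.3. Proof of Proposition 3.4

Let $I=\{1,\dots,2d+1\}$ and $\mathcal U=\{\mu:|\mu_i|\le K\text{ for }i\in I\}$. For each of the $L$ vectors $c\in\{-K+1,-K+3,\dots,K-1\}^I$, let $\mathsf M_c(T,t)=t-w$, where $w\in T^\perp$ minimizes $\|(t-w)_I-c\|$.

*Risk of the best procedure.* Given $\mu^\star\in\mathcal U$, choose $c$ with $|\mu^\star_i-c_i|\le1$ on $I$. Then $e=z_I-c$ satisfies $\mathbb E\|e\|^2\le2|I|$, and the vector $u$ of (B.1) minimizes $\|e-u_I\|$ over $W$.

Represent $W$ as the column space of an $n\times d$ standard Gaussian matrix $G$, and let $G_I$ consist of its rows in $I$. Then $u=Gb$ with $b=G_I^+e$. Rotation invariance and the identity $\mathbb E\operatorname{tr}(G_I^\top G_I)^{-1}=d/(|I|-d-1)=1$ give $\mathbb E\|G_Ib\|^2\le2d$ and $\mathbb E\|b\|^2\le2$. The other rows are independent of $b$, so $\mathbb E\|u\|^2\le2n$. Hence $R_{2m}(\mathsf M_c)\le2n/d$.

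*Risk of any estimator.* For $i\in I$, draw $\mu_i^\star$ from the density $K^{-1}\cos^2(\pi x/2K)$ on $[-K,K]$, whose Fisher information is $\pi^2/K^2$. Draw the other shifts and the entries of $\beta^\star$ from $\mathcal N(0,A)$, all independently. Adding $\varepsilon_i$ does not increase Fisher information.

We have $y=Q\vartheta+z$ with $\vartheta=(X^\top X)^{1/2}\beta^\star$. Put $\tilde\vartheta=(X^\top X)^{1/2}\tilde\beta$. Lemma A.4, applied given $X$ and the other coordinates of $\vartheta$, yields
$$\mathbb E\big[(\tilde\vartheta_j-\vartheta_j)^2\mid X\big]\ge\Big(\frac{\pi^2}{K^2}\sum_{i\in I}Q_{ij}^2+\frac{1+[(X^\top X)^{-1}]_{jj}}{A}\Big)^{-1}.$$
Take expectations, let $A\to\infty$, and use Jensen's inequality with $\mathbb EQ_{ij}^2=1/n$. The maximal risk is at least
$$\frac{nK^2}{\pi^2(2d+1)}\ge\frac{K^2}{60}\cdot\frac{2n}d.\qquad∎$$

## Appendix C. Proofs of Section 4.1

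### C.1. Preliminary results

Fix a norm $J$ with dual unit ball $\mathcal C$. A vector $\hat\mu$ solves (3.1) at $t=\Pi_Tx$ if and only if $\psi:=\Pi_T(x-\hat\mu)\in\partial J(\hat\mu)$. In that case $\psi\in\mathcal C\cap T$, and
$$\langle x-\psi,w-\psi\rangle=\langle\hat\mu,w-\psi\rangle\le0\qquad\text{for all }w\in\mathcal C\cap T.$$
So $\psi=\psi_T(x)$ is the projection of $x$ on $\mathcal C\cap T$. It is a monotone and 1-Lipschitz function of $\Pi_Tx$.

Let $T'\subset T$, and let $\hat\mu'$ be a solution for $T'$ at $\Pi_{T'}z$. With $e=\Pi_{T\ominus T'}(z-\hat\mu')$, we have $\Pi_T(z-e-\hat\mu')=\psi_{T'}(z)\in\partial J(\hat\mu')$. Therefore
$$\psi_{T'}(z)=\psi_T(z-e),\qquad\|\psi_{T'}(z)-\psi_T(z)\|\le\|e\|.\tag{C.1}$$

With $D=\dim T$, write
$$\psi_T=\psi_T(z),\qquad\theta_T=\langle\varepsilon,\psi_T\rangle/D,\qquad v_T=\|\psi_T\|^2/(D\theta_T^2).$$
In the next two lemmas, $T$ is a uniform subspace of dimension $D\ge\delta n/2$, independent of $\varepsilon$, and $\mathcal D(J)\le10^{-4}\delta^2n$.

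**Lemma C.1.** *With probability tending to one, $\|\psi_T\|\le2\sqrt D$, $\theta_T\in[1/4,2]$ and $v_T\in[1/2,64]$.*

*Proof.* Put $h=\hat\mu-\mu^\star$, $\Pi=\Pi_T$ and $j(h)=\sup_{w\in\partial J(\mu^\star)}\langle w,h\rangle$. Monotonicity of $\partial J$ gives $\|\Pi h\|^2+j(h)\le\langle\Pi\varepsilon,h\rangle$. With $\Delta=\operatorname{dist}(\Pi\varepsilon,\partial J(\mu^\star))$, it follows that
$$\|\Pi h\|^2\le\Delta\|h\|,\qquad j(h)\le\|\varepsilon\|\,\|\Pi h\|.\tag{C.2}$$
All bounds below hold with probability tending to one. Jensen's inequality gives $\mathbb E[\Delta\mid T]\le\mathcal D(J)^{1/2}$, so $\Delta\le\delta\sqrt n/50$ by concentration. Also $\|\varepsilon\|\le2\sqrt n$.

We claim that $\|h\|\le12\sqrt{n/D}\,\|\Pi h\|$. If $j(h)>\sqrt D\,\|h\|/4$, this follows from (C.2). Otherwise $h$ lies in the cone over
$$\mathcal K=\{x:\|x\|=1,\ j(x)\le\sqrt D/4\},$$
whose width $w$ is at most $\mathcal D(J)^{1/2}+\sqrt D/4\le\sqrt D/2$. Represent $T$ as the row space of a Gaussian matrix $G$. Lemma A.1 gives $\sqrt D\,\|h\|/4\le\|Gh\|\le3\sqrt n\,\|\Pi h\|$, which proves the claim.

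By (C.2), $\|\Pi h\|\le12\sqrt{n/D}\,\Delta\le\sqrt D/2$. Since $\psi_T=\Pi\varepsilon-\Pi h$ and $\|\Pi\varepsilon\|^2/D\to1$, the bounds on $\psi_T$ and $\theta_T$ follow, and they give $v_T\le64$. Finally $v_T\ge D/\|\Pi\varepsilon\|^2$ by the Cauchy–Schwarz inequality. ∎

**Lemma C.2.** *Let $g$ be a uniform unit vector of $T$, independent of $\varepsilon$. Let $\hat\mu'$ be any solution for $T\ominus\mathbb Rg$, and $\gamma=\langle g,z-\hat\mu'\rangle$. Then*
$$\gamma=\langle g,\psi_T\rangle/\theta_T+o_P(1)=O_P(1).$$

*Proof.* By (C.1), $\gamma$ is a zero of $f(t)=\langle g,\psi_T(z-tg)\rangle$, a nonincreasing and 1-Lipschitz function. We show that for each fixed $t$,
$$f(t)=f(0)-t\,\theta_T+o_P(1).\tag{C.3}$$
The convergence is then uniform on compact sets. By Lemma C.1, $f(0)=O_P(1)$ and $\theta_T\ge1/4$ with probability tending to one, so every zero of $f$ equals $f(0)/\theta_T+o_P(1)$.

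Since $\|\psi_T\|$ is 1-Lipschitz in $\varepsilon$, Lemma C.1 shows that $\mathbb E[\|\psi_T\|^2\mid T]\le CD$ on an event of probability tending to one. Fix such a $T$. Write $g=\tilde g/\|\tilde g\|$ with $\tilde g\sim\mathcal N(0,\Pi_T/D)$, and let
$$H(a)=\langle a,\psi_T(z-ta)-\psi_T(z)\rangle.$$
Then $f(t)-f(0)=H(g)$, and
$$|H(a)-H(a')|\le|t|\,(\|a\|+\|a'\|)\,\|a-a'\| .$$
Hence $H(g)=H(\tilde g)+o_P(1)$, and the Poincaré inequality gives $\operatorname{Var}(H(\tilde g)\mid z)\le4t^2/D$. By Stein's lemma,
$$\mathbb E[H(\tilde g)\mid z]=-\frac tD\,\mathbb E\big[(\operatorname{div}\psi_T)(z-t\tilde g)\mid z\big].$$

The vector $\zeta=\Pi_T\varepsilon-t\tilde g$ is Gaussian on $T$ with variance $\tau=1+t^2/D$. By Lemma A.2, $\tau(\operatorname{div}\psi_T)(\mu^\star+\zeta)$ is within $O(\sqrt D)$ of $\langle\zeta,\psi_T(\mu^\star+\zeta)\rangle$ in $L^1$. The latter differs from $D\theta_T$ by at most $|t|\,\|\tilde g\|\,(\|\psi_T\|+\|\zeta\|)$, which is also $O(\sqrt D)$ in $L^1$. This proves (C.3). ∎

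### C.2. Proof of Theorem 4.1

Fix $\ell$ and drop it from the notation. Let $T_0=V^\perp$, so that $v_\ell=v_{T_0}$, and let $d=p+2m$. Let $u$ and $u^0$ be the vectors (B.1) for $T$ and $T_0$. Let $g$ be the first column of $Q$, and put $T^+=T\oplus\mathbb Rg$ and $T_0^+=T_0\oplus\mathbb Rg$. Lemma C.2 applies to both pairs $(T^+,g)$ and $(T_0^+,g)$, and gives
$$\langle g,u\rangle=\frac{\langle g,\psi_{T^+}\rangle}{\theta_{T^+}}+o_P(1),\qquad\langle g,u^0\rangle=\frac{\langle g,\psi_{T_0^+}\rangle}{\theta_{T_0^+}}+o_P(1).\tag{C.4}$$
By (C.1), the differences $\psi_{T^+}-\psi_T$ and $\psi_{T_0^+}-\psi_{T_0}$ have norm $O_P(1)$. So $v_{T^+}-v_T$ and $v_{T_0^+}-v_{T_0}$ are $o_P(1)$. By (C.4), $\langle g,u\rangle/\sqrt{v_T}$ and $\langle g,u^0\rangle/\sqrt{v_{T_0}}$ both converge in law to $\mathcal N(0,1)$.

*The validation error.* By B.1, $\langle g,u\rangle/\sqrt{v_T}$ has the law of $A\sqrt d\,\omega_1$. Here $A=\|u\|/\sqrt{d\,v_T}$, and $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $A$. As $d\to\infty$, $\sqrt d\,\omega_1$ converges in law to $\mathcal N(0,1)$. Hence $A$ is tight, and each of its limit laws satisfies $\mathbb Ee^{-t^2A^2/2}=e^{-t^2/2}$ for all $t$. So $A\to1$ in probability.

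The ratio $d\|Z_j^\top u\|^2/(m\|u\|^2)$ has mean 1 and variance at most $2/m$. Therefore $\|Z_j^\top u\|^2/m=v_T+o_P(1)$. By (C.1),
$$\|\psi_T-\psi_{T_0}\|\le\|Z^\top u\|=O_P(\sqrt m)=o_P(\sqrt n).$$
The four vectors $\psi$ thus agree up to $o_P(\sqrt n)$, and the corresponding values of $\theta$ and $v$ agree up to $o_P(1)$. This proves the claim on the validation errors.

*The refit.* Given $(T^+,T_0^+,z)$, the vector $g$ is uniform on the unit sphere of $T^+$. Since $\psi_{T^+}/\theta_{T^+}-\psi_{T_0^+}/\theta_{T_0^+}$ has norm $o_P(\sqrt n)$, (C.4) gives $\langle g,u-u^0\rangle=o_P(1)$.

Rotating $Q$ within $V$ changes neither $u$ nor $u^0$, so $Q^\top(u-u^0)$ is spherically symmetric. For $\omega$ uniform on the unit sphere of $\mathbb R^p$, the Paley–Zygmund inequality gives $\mathbb P(p\,\omega_1^2\ge1/4)\ge3/16$. Hence
$$\|X(\hat\beta-\hat\beta^0)\|^2/p=\|Q^\top(u-u^0)\|^2/p=o_P(1).$$

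*Contrasts.* Because $U$ is independent of $X^\top X$, we may replace $g$ above by $Qe$, where $e$ is the unit vector proportional to $(X^\top X)^{-1/2}a$. This gives the first normal limit. It also shows that the standardized contrasts of $\hat\beta_\ell$ and $\hat\beta_\ell^0$ differ by $o_P(1)$. Since $L$ is fixed, the same is true at $\hat\ell$, and $\hat s^2=\min_\ell v_\ell+o_P(1)$. The second normal limit now follows from the $t_m$ law of Theorem 3.3. ∎

### C.3. Proof of (4.1)

Define $w$ on the support of $\mu^\star$ by assigning it $\lambda_1,\dots,\lambda_s$, with the signs and order of $\mu^\star$. Off the support, clip the $j$-th largest noise entry in absolute value at level $\lambda_{s+j}$. Then $w\in\partial J(\mu^\star)$, so
$$\mathcal D(J)\le s+\sum_{j\le s}\lambda_j^2+2\,\mathbb E\sum_{j\le n}(|\varepsilon|_{(j)}-\lambda_j)_+^2+2\sum_{j\le n-s}(\lambda_j-\lambda_{s+j})^2 .$$
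The expectation is $o(n)$, because $\lambda_j\ge\Phi^{-1}(1-j/2n)$ and empirical quantile functions converge in $L^2$. The last sum is at most $\sum_{j\le n-s}(\lambda_j^2-\lambda_{s+j}^2)\le\sum_{j\le s}\lambda_j^2$. ∎

### C.4. Proof of Proposition 4.2

Condition on $(X,Z,\mu^\star,\Pi_T\varepsilon)$. The vectors $b_\ell=Z_1^\top(\hat\mu_\ell-\mu^\star)$ are then fixed, and $e=Z_1^\top\varepsilon$ is standard Gaussian. Let $\ell_0$ minimize $\|\hat\mu_\ell-\mu^\star\|$. By (3.4) and a union bound, with probability at least $1-\alpha$,
$$\|b_{\hat\ell}\|^2-\|b_{\ell_0}\|^2\le2\langle e,b_{\hat\ell}-b_{\ell_0}\rangle\le\sqrt{8\log(L/\alpha)}\,\big(\|b_{\hat\ell}\|+\|b_{\ell_0}\|\big).$$
So $\|b_{\hat\ell}\|\le\|b_{\ell_0}\|+\sqrt{8\log(L/\alpha)}$. We conclude by Lemma A.3, applied to $Z_1$ with $N=n$. ∎

## Appendix D. Proofs of Section 4.2

### D.1. Proof of Proposition 4.3

Let $d=p+m$ and $e'=\Pi_{V'}\big(z-\mathsf M(V'^\perp,\Pi_Tz+\xi)\big)$. Since $\mathbb E'\Pi_{V'}=(p/d)\Pi_W$, the vector (B.1) for $\overline{\mathsf M}$ is $u=(d/p)\,\mathbb E'e'$. For a unit vector $a\in W$,
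$$\langle a,u\rangle=\frac dp\,\mathbb E'\langle\Pi_{V'}a,e'\rangle\le\Big(\frac dp\,\mathbb E'\|e'\|^2\Big)^{1/2}.$$
By (B.2), $R_m(\overline{\mathsf M})\le\mathbb E\|e'\|^2/p$. The pair $(V',W)$ has the law of $(V,W)$, so we may take $V'=V$ in this expectation.

Condition on $(V,\mu^\star)$, and put $N=n-p$ and $\nu=\Pi_{V^\perp}\mu^\star$. On the full data, the input of $\mathsf M$ has law $\mathsf P=\mathcal N(\nu,\Pi_{V^\perp})$. The input $\Pi_Tz+\xi$ has law $\mathsf Q$, the mixture over $Z$ of the laws $\mathcal N(\nu-ZZ^\top\nu,\Pi_{V^\perp})$. Both inputs are independent of $\Pi_V\varepsilon$. Viewing $\Lambda\in[0,4nB^2]$ as a function of the input, we get
$$R_0(\mathsf M)=1+\mathbb E\,\mathsf P[\Lambda],\qquad R_m(\overline{\mathsf M})\le1+\mathbb E\,\mathsf Q[\Lambda].$$

We compare the two laws by the truncated second moment method [22]. If $\nu=0$ they coincide. Otherwise write
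$$ZZ^\top\nu=b\,\nu+\sqrt{b(1-b)}\,\|\nu\|\,\omega,\qquad b=\|Z^\top\nu\|^2/\|\nu\|^2,$$
where $\omega$ is uniform on the unit sphere of $V^\perp\ominus\mathbb R\nu$ and independent of $b$. Let $\mathsf Q_1$ be the mixture conditioned on $b\le\bar b:=5m/N$. By Lemma A.3 and the Cauchy–Schwarz inequality,
$$\mathsf Q[\Lambda]\le\mathsf P[\Lambda]+\big(\chi^2(\mathsf Q_1,\mathsf P)\ \mathsf P[\Lambda^2]\big)^{1/2}+4nB^2e^{-m}.$$

Let $Z$ and $\tilde Z$ be independent copies under this conditioning. Using $\mathbb Ee^{x\langle\omega,\tilde\omega\rangle}\le e^{x^2/(2(N-1))}$, we obtain
$$1+\chi^2(\mathsf Q_1,\mathsf P)=\mathbb E\exp\langle ZZ^\top\nu,\tilde Z\tilde Z^\top\nu\rangle\le\exp\Big(\bar b^2\|\nu\|^2+\frac{\bar b^2\|\nu\|^4}{2(N-1)}\Big).$$
The exponent is at most $C_\delta B^4m^2/n\le C_\delta$. Hence $\chi^2(\mathsf Q_1,\mathsf P)\le C'_\delta B^4m^2/n$, and it remains to take expectations. ∎

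### D.2. Proof of Theorem 4.4

Let $B=n^{1/12}$, and let $\phi$ be the standard normal density.

*A net.* We match moments, as in [16]. Cut $[-B,B]$ into $\lceil2B\rceil$ intervals of length at most one. Suppose that on each interval the restrictions of $G$ and $G'$ have moments of orders $0,\dots,k-1$ about the midpoint that differ by at most $\eta$. A Taylor expansion and the bound $\|\phi^{(j)}\|_1\le\sqrt{j!}$ give
$$\|G*\phi-G'*\phi\|_1\le C(B\eta+2^{-k}).$$
Take $\eta=n^{-22}$ and $k=\lceil22\log_2n\rceil$, and pick one law in each nonempty cell of an $\eta$-grid of moments. We obtain laws $G_1,\dots,G_L$ with $\log L\le CB\log^2n$. For every $G$ there is an $\ell$ such that the laws of $z$ under $G$ and $G_\ell$ are within $n^{-19}$ in $L^1$. Our family is $\overline{\mathsf M}_{G_1},\dots,\overline{\mathsf M}_{G_L}$.

*Risk under $G_\ell$.* For the posterior mean $\mathsf M_{G_\ell}$, Jensen's inequality gives
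$$\mathbb E\Lambda^2\le16\,\mathbb E\|\Pi_V\mu^\star\|^4/p^2\le48B^4.$$
Indicating the law of the shifts by a superscript, Proposition 4.3 yields
$$R_{2m}^{G_\ell}(\overline{\mathsf M}_{G_\ell})\le R^\star(G_\ell)+C_\delta n^{-1/24}.$$

*Risk under $G$.* All the procedures involved have norm at most $n^{3/2}B$, so their losses have $L^2$ norm $O(n^4)$ under both laws. By the Cauchy–Schwarz inequality, exchanging $G$ and $G_\ell$ changes their risks by $O(n^{-5})$. Moreover $R^\star(G_\ell)\le R_0^{G_\ell}(\mathsf M_G)$, by optimality of the posterior mean. Hence
$$R^G_{2m}(\overline{\mathsf M}_{G_\ell})\le R^\star(G)+C'_\delta n^{-1/24}.$$
Since $R^\star(G)\ge1$ and $\sqrt{(\log L)/m}\le Cn^{-1/48}\log n$, Theorem 3.3 concludes the proof. ∎

## Appendix E. Proof of Proposition 5.1

Put $\hat\gamma_{\ell,0}=\hat\beta_\ell-\beta^\star$. The vectors $\hat\gamma_{\ell,0},\dots,\hat\gamma_{\ell,2K}$ are the coefficients of $\Pi_W(z-\hat\mu_\ell)$ on the $2K+1$ blocks. By equivariance, they do not change if we apply one more independent uniform permutation $S_0$ to $z$ and to all the blocks.

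The matrices $S_0,S_0S_1,\dots,S_0S_{2K}$ are i.i.d., and they are independent of $S_0z$ because $z$ is exchangeable. Reordering the blocks reorders the coefficients, and preserves both $W$ and the full-rank event. So the array $(\hat\gamma_{\ell,k})$ is exchangeable in $k$, jointly in $\ell$. The first claim follows because $\hat\ell$ uses only the indices $k>K$.

Let $A_\ell$ and $B_\ell$ be the averages of $\mathcal L(\hat\gamma_{\ell,k})$ over $K<k\le2K$ and over $1\le k\le K$ respectively. For any $\ell$,
$$\mathbb E\,\mathcal L(\hat\gamma_{\hat\ell,0})=\mathbb EB_{\hat\ell}\le\mathbb EA_\ell+\mathbb E\max_j(B_j-A_j),$$
and $\mathbb EA_\ell=\mathbb E\,\mathcal L(\hat\gamma_{\ell,0})$. Swapping $k$ and $K+k$ at random, independently for each $k\le K$, preserves the law of the array. The last term is therefore the expected maximum of $L$ Rademacher averages of $K$ numbers in $[-1,1]$, which is at most $\sqrt{2(\log L)/K}$. ∎
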